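# Depth Undoes a Frozen Random Factor: Sharp Amplification and Generalization Bounds for Asymmetric Low-Rank Adapters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric Low-Rank Adaptation (LoRA) freezes a random input factor in every layer and trains only the output factors. At rank $r$ and width $W$, a frozen factor passes only a fraction $\sqrt{r/W}$ of the hidden state to its adapter. However, an early adapter can be trained to write into the directions that later adapters read. We determine how much this achieves. When the updates have norms $\rho_1,\dots,\rho_T$, each layer amplifies by at most $\sqrt{1+\rho_t^2}$, in place of the usual $1+\rho_t$. This holds for every nonexpansive backbone, however the factors are trained, and it is attained. It yields a width-free generalization bound for $N$ samples that is sharp in $r$, in $N$, and in its exponential dependence on depth. We also find the depth at which the random projection is undone. On an isometric backbone with updates of norm $\rho<1$, the number of layers needed to send an input to a prescribed output is asymptotically

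$$\Big(\frac1{\log(1+\rho^2)}-\frac1{\log(1-\rho^2)}\Big)\log\frac Wr .$$

The order $\log(W/r)$ persists on all nonlinear backbones of bounded distortion. Freezing the output factor instead requires $W/r$ layers.

## 1 Introduction

Large pre-trained models are usually specialized by training a small number of added parameters. LoRA (Hu et al., 2022) adds to a weight matrix a product $BA$ of rank $r$. The *input factor* $A$ reads the hidden state, and the *output factor* $B$ writes to it.

**Asymmetric Adapters.** Zhang et al. (2023) and Zhu et al. (2024) freeze $A$ at a random value and train only $B$. For randomized adapters of this kind, Kratsios et al. (2025) prove a generalization bound of order $\sqrt{qT/N}$, up to logarithms. Here $T$ is the depth and $q\asymp rWT$ is the number of trainable parameters. Their bound applies whichever factor is frozen.

**Cancelling a Random Factor.** For a lower bound, Kratsios et al. let the trained factor cancel the frozen one. Their Remark 3 observes that this argument gives nothing when $A$ is frozen. In fact, cancellation within one layer is impossible on either side when $r<W$, because $A^\dagger A$ and $BB^\dagger$ are projections of rank $r$. But a trained factor may depend on the frozen factors of *all* layers. This opens another route to cancellation, in which one adapter prepares the hidden state for the next.

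**Open Theoretical Questions.** We ask how effective this route is when the updates are bounded in norm.

> **(Q1)** *How fast can adapters with frozen random input factors amplify one another, and what does this cost in generalization?*
>
> **(Q2)** *How many layers does it take to cancel the frozen factors, so that an input can be sent anywhere?*

**Contributions.** The answer to (Q1) is governed by

$$\Gamma=\sum_{t=1}^T\rho_t\prod_{s>t}\sqrt{1+\rho_s^2}.$$

- Fine-tuning moves the output on a typical input by $O(\Gamma\sqrt{r/W})$, and this is attained (Theorems 1 and 2).
- The worst-case contribution of the adapters to the generalization gap is $\min\{r\Gamma,\sqrt{rW}\}/\sqrt N$, up to a factor $\sqrt{T(1+\sum_t\rho_t)}$. The width therefore disappears from the sample complexity until $\Gamma$ reaches $\sqrt{W/r}$.
- For (Q2), Theorem 3 gives a threshold at depth $\Theta(\log(W/r))$, with the exact constant for isometric backbones. Proposition 1 shows that frozen output factors need exponentially more layers.

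**Technical Contributions.** Bounding each layer separately gives $1+\rho_t$. We instead carry one Gaussian functional backwards through the network. Each frozen factor adds an independent Gaussian vector to it, so the contributions add in squares. For (Q2), we build an explicit path from a discrete logistic equation. We transfer it to nonlinear backbones by a Gaussian comparison, one layer at a time.

## 2 Related Works

**Theory of LoRA.** Zeng and Lee (2024) study expressivity when both factors are trained without norm constraints. Zhu et al. (2024) show that freezing $A$ is preferable for single-layer least squares, and Slimane Ali and Ngwe Pouth (2026) find the same ordering experimentally at low rank. The generalization bounds of Zhu et al. (2024), Kratsios et al. (2025) and Arunan J (2026) scale with the number of trainable parameters. Nguyen-Chi et al. (2026) give bounds for trace-norm-bounded updates. To our knowledge, none of these works uses the independence of the frozen factors across layers.

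**Norm-Based Bounds.** Bounds in the style of Bartlett et al. (2017) contain the product of the layers' spectral norms, which here is $\prod_t(1+\rho_t)$. The Gaussian chain rule of Maurer (2016) loses a constant factor per layer. The loss function in our lower bound is the construction of Feldman (2016). Magen and Shamir (2023) use related constructions for matrix-valued predictors.

**Random Perturbations and Control.** Independent random residual branches are known to accumulate in squares (Hayou et al., 2021). Our updates are not independent, since they are chosen after all the randomness is revealed. This also separates our problem from causal control through random actuators (Ranade and Sahai, 2017).

## 3 Main Guarantees

**Setup.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_{\min}$ for the least singular value. A *backbone* consists of fixed maps $\phi_t,\sigma_t:\mathbb R^W\to\mathbb R^W$. The adapted network is

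$$h_1=x,\qquad h_{t+1}=\sigma_t\big(\phi_t(h_t)+B_tA_th_t\big),\qquad f_B(x)=h_{T+1}. \tag{1}$$

In a multi-layer perceptron (MLP), $\phi_t$ is affine and $\sigma_t$ is the activation. In a residual network, $\phi_t$ is a block and $\sigma_t$ is the identity.

The frozen factors $A_t\in\mathbb R^{r\times W}$ are independent, with i.i.d. $\mathcal N(0,1/W)$ entries. The trained factors $B=(B_t)_t$ are *admissible* if $\|B_t\|\le\rho_t$, where $\rho_t>0$. All suprema over $B$ range over admissible factors. When $r\ll W$, the singular values of $A_t$ are close to $1$, so $\rho_t$ is essentially the allowed norm of the update.

Let $H_t(x)$ be the hidden state $h_t$ when $B=0$. The *drift* at $x$ and the generalization gap are

$$\mathbf D(x)=\sup_B|f_B(x)-f_0(x)|,\qquad \mathbf G=\sup_B|\mathcal R(f_B)-\mathcal R^N(f_B)|.$$

Here $\mathcal R$ and $\mathcal R^N$ are the true and empirical risks for $N$ i.i.d. examples. The loss takes values in $[0,1]$ and is $1$-Lipschitz in the prediction. The backbone, loss and data are independent of the frozen factors.

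**Notation.**

| Symbol | Meaning |
|---|---|
| $\kappa=\sqrt{r/W}$ | fraction of a hidden state passed by a frozen factor |
| $\Sigma=\sum_t\rho_t$ | total norm budget |
| $\Gamma$ | amplified budget, defined in Section 1 |
| $\mathcal X$ | inputs with $\lvert H_t(x)\rvert\le1$ for all $t\le T$ |

A backbone is *nonexpansive* if every $\phi_t$ and $\sigma_t$ is $1$-Lipschitz. This includes ReLU MLPs whose weights have norm at most $1$. Other weight norms reduce to this case by rescaling, and $\rho_t$ then becomes the relative size of the update.

**Setting 1.** The backbone is nonexpansive, the inputs lie in $\mathcal X$, $T\le W$, and $\kappa(1+\Sigma)\le c_0$ for a small absolute constant $c_0$.

### 3.1 Upper Bounds on Drift and Generalization

**Theorem 1 (Amplification: Upper Bound).**

*(i) For every nonexpansive backbone and every $x\in\mathcal X$,*

$$\big(\mathbb E\,\mathbf D(x)^2\big)^{1/2}\le4\kappa\Gamma\exp\Big(4\kappa\Sigma+\frac T{2W}\Big).$$

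*In Setting 1, this is at most $8\kappa\Gamma$.*

*(ii) In Setting 1, there is an absolute constant $C$ such that*

$$\mathbb E\,\mathbf G\le\frac1{2\sqrt N}+C\sqrt{T(1+\Sigma)}\;\frac{\min\{r\Gamma,\sqrt{rW}\}}{\sqrt N}.$$

The first term in (ii) bounds the gap of the single function $f_0$. For $\rho_t\le1$, the second term improves the parameter-counting rate $\sqrt{qT/N}$ by at least the factor $\min\{1,\kappa\Gamma\}$, up to a constant.

### 3.2 Matching Lower Bounds

**Theorem 2 (Amplification: Lower Bound).** *Consider Setting 1 with $\phi_t=\sigma_t=\mathrm{id}$.*

*(i) Every unit vector $x$ satisfies $\mathbb E\,\mathbf D(x)\ge\kappa\Gamma/32$.*

*(ii) For $N\ge rW$, there are a loss and a data distribution such that, for an absolute constant $c>0$,*

$$\mathbb E\,\mathbf G\ge c\,\frac{\min\{r\Gamma,\sqrt{rW}\}}{\sqrt N}.$$

Thus no nonexpansive nonlinearity amplifies faster than the identity does.

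**Remark 1 (Independence Is Needed).** Suppose that all layers of the identity backbone share one factor $A$. Taking $B_t\approx\rho A^\top$ then gives drift $\kappa((1+\rho)^T-1)$, to leading order as $\kappa\to0$.

### 3.3 The Depth Needed to Cancel the Frozen Factors

Put $\Phi_t=\phi_t\circ H_t$. A backbone has *distortion at most $K$* if there is $m>0$ such that every map $F$ among the $H_t$ and $\Phi_t$ satisfies

$$m|p-p'|\le|F(p)-F(p')|\le Km|p-p'|.$$

It need not be nonexpansive. Orthogonal linear networks have $K=1$. Residual networks with branches of Lipschitz constant at most $1/(2T)$ have $K=O(1)$.

These maps are bijections, by invariance of domain, so every output has the form $f_0(y)$. We say that the adapters *steer* $x_1,\dots,x_n$ to $y_1,\dots,y_n$ if one admissible $B$ gives $f_B(x_i)=f_0(y_i)$ for all $i$.

**Assumption 1 (Non-Degeneracy).** For every $t\le T$, the $W\times n$ matrices $[H_t(x_i)]_i$ and $[H_t(y_i)]_i$ have all their singular values in $[1/R,R]$. Moreover, $\max_i|x_i-y_i|\ge1/R$.

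For $0<\rho<1$, define

$$\tau(\rho)=\frac1{\log(1+\rho^2)}-\frac1{\log(1-\rho^2)}=\frac2{\rho^2}+O(\rho^2).$$

**Theorem 3 (Depth Threshold).** *Fix $\rho,\varepsilon\in(0,1)$, $K,R\ge1$ and $n\in\mathbb N$. Let $\rho_t=\rho$, $r\ge n$ and $L=\log(W/r)\to\infty$. The following hold uniformly over backbones of distortion at most $K$ and data satisfying Assumption 1.*

*(i) If $T\ge(1+\varepsilon)\,\tau\big(\rho/(K\sqrt n)\big)L$, then steering is possible with probability tending to $1$.*

*(ii) If $K\rho<1$ and $T\le(1-\varepsilon)\,\tau(K\rho)L$, then steering is possible with probability tending to $0$.*

For $K=n=1$, the two constants coincide. Beyond the threshold, the width enters the generalization gap of *every* such backbone.

**Corollary 1.** *Under the hypotheses of Theorem 3(i) with $n=1$, let $L$ be large and $N\ge W$. There are a loss and a distribution supported on the input $x_1$ for which $\mathbb E\,\mathbf G\ge c(K,R)\sqrt{W/N}$.*

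**Proposition 1 (Freezing the Other Factor).** *Freeze the $B_t$ and let the $A_t$ be arbitrary. If the backbone is Lipschitz and $rT<W$, then the outputs reachable from a given $x$ form a Lebesgue-null set. For the identity backbone and independent Gaussian $B_t$, their expected squared distance from any fixed $y$ is at least $(1-rT/W)|x-y|^2$.*

### 3.4 Implications for Fine-Tuning

The table gives the depth needed to steer one unit vector to another on the identity backbone, with updates of norm $\rho<1$. For its first row, walk along a great circle using rank-one updates.

| Frozen factor | Depth needed |
|---|---|
| Neither | at most $\lceil\pi/\rho\rceil$ |
| Input factor $A$ | $(\tau(\rho)+o(1))\log(W/r)$ |
| Output factor $B$ | at least $W/r$ |

The two frozen variants have the same number of parameters, but their depth requirements differ exponentially. The difference favours the choice made in practice.

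The results also identify a safe scale for the updates. For $\rho_t=1/\sqrt T$, the product of spectral norms is of order $e^{\sqrt T}$, while $\Gamma\asymp\sqrt T$. Theorem 1 then gives a gap of $O(rT^{5/4}/\sqrt N)$, with no dependence on width. For a constant budget $\rho$, this protection ends at depth about $\log(W/r)/\log(1+\rho^2)$.

## 4 Explanation via Proof Strategy

This section is informal. Complete proofs are in the appendices.

**Step 1: Why Squares Appear.** Take the identity backbone. Let $\omega_t$ be the displacement along a fixed output direction that one unit of writing at layer $t$ can buy. That unit can be spent on the output direction, where it is worth $1$. It can also be spent in the row space of a later factor $A_s$, where it is worth $\rho_s\omega_s$. These directions are nearly orthogonal, so the best split gives

$$\omega_t^2=1+\sum_{s>t}\rho_s^2\omega_s^2=\prod_{s>t}(1+\rho_s^2).$$

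The input supplies $\kappa\rho_t$ units at layer $t$. The total is $\kappa\Gamma$.

**Step 2: Why Nonlinearity Does Not Help.** The frozen factors enter only through suprema of Gaussian processes. By the Sudakov–Fernique inequality, deleting a contraction can only increase such a supremum. Deleting them from the last layer to the first leaves a recursion for two scalars.

**Step 3: Why the Threshold Has Two Terms.** To move an input a constant distance, the adapters first build an auxiliary signal along later frozen rows. Its energy grows from $r/W$ to order $1$, by a factor $1+\rho^2$ per layer. To hit the target exactly, they must then erase this signal. Its energy can decay only by a factor $1-\rho^2$ per layer.

## 5 Conclusion

Across layers, trained output factors can cancel frozen random input factors, at the rate $\sqrt{1+\rho^2}$ per layer. This rate determines the drift and the depth at which the width enters the generalization gap. Together with the rate of erasure, it also determines the depth needed for steering.

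Three limitations remain. The generalization bounds match only up to $\sqrt{T(1+\Sigma)}$. Theorem 3 needs bounded distortion, and its constant is sharp only for $K=n=1$. Finally, the results describe what admissible adapters can do, and do not say which adapters gradient descent finds.

## Appendix A: Auxiliary Results

Throughout, $g$ and its indexed or primed versions have law $\mathcal N(0,I_W/W)$. We use the following known facts.

- **Sudakov–Fernique** (Chatterjee, 2005). Let $U_i,U_i'$ be centred Gaussian processes with $\mathbb E(U_i-U_j)^2\le\mathbb E(U_i'-U_j')^2$. Then $\mathbb E\sup_i(o_i+U_i)\le\mathbb E\sup_i(o_i+U_i')$ for any deterministic offsets $o_i$. Our index sets are compact and our processes are continuous, so the finite statement suffices.
- **Concentration.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. The same holds for the lower tail.
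- **Gordon's theorem** (Vershynin, 2012, Theorem 5.32). An $a\times b$ standard Gaussian matrix $\Xi$ with $a\ge b$ satisfies $\sqrt a-\sqrt b\le\mathbb Es_{\min}(\Xi)\le\mathbb E\|\Xi\|\le\sqrt a+\sqrt b$.
- **Gaussian norms.** A standard Gaussian vector in $\mathbb R^a$ has expected norm at least $a/\sqrt{a+1}$.
- **Binomial deviations** (Berend and Kontorovich, 2013). If $1/N\le p\le1/2$, then $\mathbb E|\mathrm{Bin}(N,p)-Np|\ge\sqrt{Np}/2$.

Write $U\preceq U'$ if $\mathbb E(U-z)_+\le\mathbb E(U'-z)_+$ for every real $z$. This relation is transitive and may be checked conditionally. It implies $\mathbb EU\le\mathbb EU'$. For nonnegative variables, integrating over $z\ge0$ shows that it also implies $\mathbb EU^2\le\mathbb EU'^2$.

**Lemma 1 (Two Comparisons).** *Let $o_i\in\mathbb R$ and $v_i,w_i,h_i,h^0\in\mathbb R^W$ be deterministic, and let $\nu\ge0$.*

*(i) If $|v_i-v_j|\le|w_i-w_j|$ and $|v_i|\le|w_i|$ for all $i,j$, then*

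$$\sup_i\,(o_i+\langle g,v_i\rangle)\preceq\sup_i\,(o_i+\langle g,w_i\rangle).$$

*(ii) Let $A$ be a frozen factor. Let $\chi=|\xi|$, where $\xi\sim\mathcal N(0,I_r/W)$ is independent of $g$. Then*

$$\sup_i\,(o_i+\nu|Ah_i|)\preceq\sup_i\,\big(o_i+\nu\langle g,h_i-h^0\rangle+\nu\chi|h_i|\big).$$

*Proof.* Add an index with offset $z$ at which both processes vanish. Sudakov–Fernique then gives $\preceq$ whenever both the increments and the variances are dominated. This proves (i).

For (ii), we use the comparison of Gordon (1985). Index by pairs $(i,v)$, where $v\in\mathbb R^r$ is a unit vector. Compare $\langle v,Ah_i\rangle$ with $\langle g,h_i-h^0\rangle+|h_i|\langle\xi,v\rangle$. The second process has larger variances. Its mean squared increment between $(h,v)$ and $(h',v')$ exceeds that of the first by

$$\frac1W\Big[(|h|-|h'|)^2+2\big(|h||h'|-\langle h,h'\rangle\big)\big(1-\langle v,v'\rangle\big)\Big]\ge0.$$

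Maximizing over $v$ gives the claim. ∎

## Appendix B: Proof of Theorem 1

**Step 1: Backward Induction.** Fix $x\in\mathcal X$ and put $e_t=h_t-H_t(x)$. We construct nonnegative random variables $a_t,b_t,c_t$, jointly independent of $g,A_1,\dots,A_{t-1}$, such that

$$\mathbf D(x)\preceq\sup_B\big[c_t+a_t|e_t|+b_t\langle g,e_t\rangle\big]. \tag{2}$$

For $t=T+1$, take $(a_t,b_t,c_t)=(1,0,0)$.

Suppose (2) holds at $t+1$ with coefficients $a,b,c$, and condition on them. Put

$$u=B_tA_th_t,\qquad w=\phi_t(h_t)-\phi_t(H_t(x)).$$

The vector $e_{t+1}$ is the image of $w+u$ under a contraction that fixes $0$. By Lemma 1(i), we may replace $e_{t+1}$ by $w+u$. Since $|w|\le|e_t|$ and $|u|\le\rho_t|A_th_t|$, we obtain

$$\mathbf D(x)\preceq\sup_B\big[c+a|e_t|+b\langle g,w\rangle+\nu|A_th_t|\big],\qquad \nu=\rho_t(a+b\zeta),\quad \zeta=|g|.$$

We next separate $\zeta$ from the direction of $g$. Let $\zeta'$ be an independent copy of $\zeta$, and put $g'=\zeta'g/\zeta$ and $\bar\zeta=\mathbb E\zeta$. Then $g'$ is Gaussian and independent of $\zeta$, and $g=\mathbb E[(\zeta/\bar\zeta)g'\mid g]$. By Jensen's inequality, we may replace $b\langle g,w\rangle$ by $(b\zeta/\bar\zeta)\langle g',w\rangle$.

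Now condition also on $\zeta$. Since $w$ is the image of $e_t$ under a contraction fixing $0$, Lemma 1(i) replaces $w$ by $e_t$. The vectors $h_t$ do not depend on $A_t$, so Lemma 1(ii) replaces $\nu|A_th_t|$ by

$$\nu\langle g'',e_t\rangle+\nu\chi|h_t|\le\nu\langle g'',e_t\rangle+\nu\chi(1+|e_t|).$$

Merging the independent vectors $g'$ and $g''$ gives (2) at $t$, with

$$c_t=c+\nu\chi,\qquad a_t=a+\nu\chi,\qquad b_t^2=b^2\zeta^2/\bar\zeta^2+\nu^2. \tag{3}$$

As $e_1=0$, we conclude that $\mathbb E\,\mathbf D(x)^2\le\mathbb Ec_1^2$.

**Step 2: Solving the Recursion.** Write $\|\cdot\|_2$ for the $L^2$ norm. We have $\|\zeta\|_2=1$, $\|\chi\|_2=\kappa$ and $\bar\zeta^{-2}\le1+1/W$. Set $\alpha_{T+1}=\beta_{T+1}=1$. With $s_{t+1}=\alpha_{t+1}+\beta_{t+1}$, define

$$\alpha_t=\alpha_{t+1}+\kappa\rho_ts_{t+1},\qquad \beta_t=\sqrt{1+\tfrac1W}\,\sqrt{\beta_{t+1}^2+\rho_t^2s_{t+1}^2}+\kappa\rho_ts_{t+1}.$$

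Induction using (3) and independence gives

$$\|a_t\|_2\le\alpha_t\le\beta_t,\qquad \|b_t\|_2\le\beta_t,\qquad \|c_1\|_2\le\kappa\sum_t\rho_ts_{t+1}.$$

Consider the norm $\Psi(\alpha,\beta)=(\beta^2+4\alpha\beta+7\alpha^2)^{1/2}$. On the positive quadrant, it is increasing in each variable and is at least $s=\alpha+\beta$. For $0<\alpha\le\beta$, we have $\sqrt{\beta^2+\rho^2s^2}\le\beta+\rho^2s^2/(2\beta)$. Hence

$$\Psi\big(\alpha,\sqrt{\beta^2+\rho^2s^2}\big)^2\le\Psi(\alpha,\beta)^2+\rho^2s^2\Big(1+\frac{2\alpha}\beta\Big)\le(1+\rho^2)\Psi(\alpha,\beta)^2.$$

The last step uses $s^2(1+2\alpha/\beta)=\beta^2+4\alpha\beta+5\alpha^2+2\alpha^3/\beta$.

Since $\Psi(1,1)<4$, the triangle inequality gives

$$\Psi(\alpha_t,\beta_t)\le\sqrt{1+\rho_t^2}\;e^{4\kappa\rho_t+1/(2W)}\,\Psi(\alpha_{t+1},\beta_{t+1}).$$

Iterating this and substituting into the bound for $\|c_1\|_2$ proves (i).

**Step 3: From Drift to Generalization.** Put

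$$\Pi=\prod_t(1+\rho_t\|A_t\|),\qquad Z(x)=\sum_t\rho_t|A_tH_t(x)|\le\Pi.$$

The sums $E_t=\sum_{s<t}\rho_s|A_sh_s|$ satisfy $|e_t|\le E_t$. Therefore

$$E_{t+1}\le(1+\rho_t\|A_t\|)E_t+\rho_t|A_tH_t(x)|,$$

and so $\mathbf D(x)\le E_{T+1}\le\Pi Z(x)$.

Let $B,B'$ be admissible, and put $\delta=\max_t\|B_t-B_t'\|/\rho_t$. Their hidden states satisfy

$$|h_{t+1}-h'_{t+1}|\le(1+\rho_t\|A_t\|)|h_t-h_t'|+\delta\rho_t|A_th_t|.$$

It follows that $|f_B(x)-f_{B'}(x)|\le\delta\,\Pi^2Z(x)$.

Condition on the sample and the frozen factors. Let $F$ be the empirical $L^2$ norm of $\mathbf D+Z$, so that $F\le2\Pi^2$. Consider the losses of the functions $f_B$ minus the loss of $f_0$. This class contains $0$ and has empirical radius at most $\min\{1,F\}$.

The admissible factors form the unit ball of a norm in dimension $q=rWT$. The class therefore has covering number at most $(3\Pi^2F/u)^q$ at every radius $u\le F$. Symmetrization and Dudley's entropy integral give

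$$\mathbb E\,\mathbf G\le\frac1{2\sqrt N}+C\,\mathbb E\Big[\min\{1,F\}\sqrt{q\log(6\Pi^4)/N}\Big].$$

The data are independent of the frozen factors, so (i) gives $\|F\|_2\le8\kappa\Gamma+\kappa\Sigma\le9\kappa\Gamma$. Gordon's theorem gives $\mathbb E\log\Pi\le2\Sigma$. Cauchy–Schwarz and the identity $\kappa\sqrt{rW}=r$ now prove (ii). ∎

## Appendix C: Proof of Theorem 2

**Step 1: Moving $r$ Inputs at Once.** Let $X=[x_1,\dots,x_r]$ have orthonormal columns, and let $P$ project onto their orthogonal complement. Let $V=[v_1,\dots,v_r]$ have independent uniform unit columns in that complement, independent of the frozen factors. We construct an admissible $B$, depending only on $V$ and the frozen factors, such that

$$\mathbb E\sum_{i=1}^r\langle v_i,f_B(x_i)-x_i\rangle\ge\frac{r\kappa\Gamma}{32}. \tag{4}$$

Work backwards from $V_{T+1}=V$. Let $O_t$ be the orthogonal polar factor of the $r\times r$ matrix $A_tX$. Define

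$$s_{t+1}=s_{\min}(PV_{t+1}),\qquad B_t^\top=\rho_ts_{t+1}O_t(PV_{t+1})^\dagger,\qquad V_t=(I+B_tA_t)^\top V_{t+1}.$$

Then $\|B_t\|\le\rho_t$ and $V_t=V_{t+1}+\rho_ts_{t+1}A_t^\top O_t$. The sum in (4) equals

$$\operatorname{tr}\big((V_1-V)^\top X\big)=\sum_t\rho_ts_{t+1}\|A_tX\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm. Here $s_{t+1}$ is independent of $A_t$.

For an $r\times r$ standard Gaussian matrix $\Xi$, Cauchy–Schwarz gives $(\mathbb E\|\Xi\|_F)^2\le\mathbb E\|\Xi\|_*\,\mathbb E\|\Xi\|$. Hence $\mathbb E\|A_tX\|_*\ge r\kappa/4$.

It remains to bound $\mathbb Es_{t+1}$. The matrix $PA_t^\top$ is independent of $A_tX$. Thus $PA_t^\top O_t$ is Gaussian in the range of $P$ and is independent of $V_{t+1}$. Split it into a block $\Xi_1$ along the column space of $PV_{t+1}$ and a block $\Xi_2$ in the other $W-2r$ dimensions. Then

$$s_t\ge s_{t+1}\sqrt{(1-\rho_t\|\Xi_1\|)_+^2+\rho_t^2s_{\min}(\Xi_2)^2}.$$

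Gordon's theorem gives $\mathbb E\|\Xi_1\|\le2\kappa$ and $\mathbb Es_{\min}(\Xi_2)\ge1-2\kappa$. By Jensen's inequality,

$$\mathbb E[s_t\mid V_{t+1}]\ge s_{t+1}\sqrt{1+\rho_t^2}\,(1-3\kappa\rho_t).$$

For small $c_0$, we have $\prod_t(1-3\kappa\rho_t)\ge1/2$. Also, $V$ is obtained by normalizing the columns of a $(W-r)\times r$ Gaussian matrix $\Xi$, so $s_{T+1}\ge s_{\min}(\Xi)/\|\Xi\|$. Gordon's theorem and concentration give $\mathbb Es_{T+1}\ge1/4$. These estimates prove (4).

Each term of the sum in (4) is at most $\mathbf D(x_i)$. Rotation invariance now proves (i).

**Step 2: A Loss That Detects the Movement.** Let $c_1,c_2$ be small absolute constants, chosen before $c_0$. Put $k=\lfloor c_1W\rfloor$. Since $W\ge c_0^{-2}$, we may assume $k\ge2$. Suppose first that $\kappa\Gamma\le c_2$.

For each $i\le r$ and $S\subseteq\{1,\dots,k\}$, draw an independent uniform unit vector $v_{i,S}$ in the range of $P$. Let the data be uniform on the $rk$ examples with input $x_i$ and label $(i,j)$, where $j\le k$. Use the loss

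$$\ell(z,(i,j))=\min\Big\{1,\max_{S\ni j}\langle v_{i,S},z\rangle_+\Big\}.$$

Let $d_{ij}$ be the probability of the label $(i,j)$ minus its empirical frequency. The binomial estimate gives

$$\bar d:=\mathbb E(d_{ij})_+=\mathbb E(d_{ij})_-\ge\frac1{4\sqrt{rkN}}.$$

Put $S_i=\{j:d_{ij}>0\}$ and apply Step 1 with $v_i=v_{i,S_i}$. Define

$$z_i=f_B(x_i)-x_i,\qquad Y_i=\langle v_i,z_i\rangle,\qquad \eta_i=\max_{S\ne S_i}\langle v_{i,S},z_i\rangle_+.$$

For $j\in S_i$, the loss is at least $Y_i-Y_i^2$. For $j\notin S_i$, it is at most $\eta_i$.

Given the sample, $V$ has the law used in Step 1. The unselected vectors are independent of $z_i$, and their inner products with $z_i$ are sub-Gaussian with variance proxy $|z_i|^2/(W-r)$. Conditionally on any sample, Theorem 1(i) therefore gives

$$\mathbb EY_i^2\le64\kappa^2\Gamma^2,\qquad \mathbb E\eta_i\le8\kappa\Gamma\sqrt{2c_1}.$$

Since $\mathbf G\ge\sum_{i,j}d_{ij}\,\ell(f_B(x_i),(i,j))$, inequality (4) yields

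$$\mathbb E\,\mathbf G\ge k\bar d\,r\kappa\Gamma\Big(\frac1{32}-64c_2-8\sqrt{2c_1}\Big)\ge c\,\frac{r\Gamma}{\sqrt N}.$$

Some fixed choice of the vectors $v_{i,S}$ does at least as well as this average.

If $\kappa\Gamma>c_2$, shrink all budgets by a common factor until $\kappa\Gamma=c_2$. This only shrinks the class, and gives the bound $c\sqrt{rW/N}$. ∎

## Appendix D: Proof of Theorem 3 and Its Companions

Constants here may depend on $\rho,\varepsilon,K,R,n$. "With high probability" means with probability tending to $1$. Since $W\ge e^L$, we have $L^C\kappa\to0$ for every fixed $C$.

### D.1 Reduction to Paths

Put $p_t=H_t^{-1}(h_t)$ and $\tilde H_t=H_t/m$. Then

$$|p-p'|\le|\tilde H_t(p)-\tilde H_t(p')|\le K|p-p'|.$$

Also $1/K\le m\le1$, because $H_1=\mathrm{id}$. The map $\sigma_t=H_{t+1}\circ\Phi_t^{-1}$ is a bijection, so (1) is equivalent to

$$\Phi_t(p_{t+1})-\Phi_t(p_t)=B_tA_tH_t(p_t). \tag{5}$$

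Steering means finding paths that satisfy (5) and run from $x_i$ to $y_i$. Every admissible path satisfies

$$|p_{t+1}-p_t|\le\rho\,|A_t\tilde H_t(p_t)|. \tag{6}$$

Conversely, put $\bar\rho=\rho/(K\sqrt n)$. Given $n$ paths $p^i$, let $Z_t=A_t[\tilde H_t(p_t^i)]_i$. An admissible $B$ realizes all the paths if, for every $t$,

$$\max_i|p^i_{t+1}-p^i_t|\le\bar\rho\,s_{\min}(Z_t). \tag{7}$$

Indeed, take $B_t=m^{-1}[\Phi_t(p^i_{t+1})-\Phi_t(p^i_t)]_i\,Z_t^\dagger$.

### D.2 Steering Above the Threshold

Choose $\gamma<\bar\rho^2$ with $\tau(\sqrt\gamma)<(1+\varepsilon)\tau(\bar\rho)$. Then choose $0<\delta\le\gamma/2$ so small that

$$\sqrt{(1+\delta)\gamma}+\delta<(1-2\delta)\bar\rho.$$

Put $\Lambda=2R/\delta$, $\omega=\kappa\sqrt L$ and $\eta=L^{1/4}/\sqrt W$. Note that $\eta=o(\omega)$ and $\omega\to0$.

We use $\lceil L^{2/3}\rceil$ entry layers, $J$ middle layers and $\lceil L^{2/3}\rceil$ exit layers. On any remaining layers we set $B_t=0$. In Steps 1–3, the middle layers are numbered $1,\dots,J$.

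**Step 1: A Logistic Schedule.** Set $S_1=\omega^2$ and $b_0=0$, and write $\bar S_t=1-S_t$. Define

$$b_t=\min\big\{\gamma S_t,\ \max\{\delta,(1+\delta)b_{t-1}\}\big\},\qquad \lambda_t^2=b_t\bar S_t,\qquad S_{t+1}=S_t+\lambda_t^2.$$

Let $J$ be the last $t$ with $\bar S_t>\omega^2$. Since $\delta S_t\le b_t\le\gamma S_t$, for $t\le J$ we have

$$S_{t+1}\le(1+\gamma)S_t,\qquad \lambda_t^2\ge\delta S_t\bar S_t\ge\delta\omega^2/2. \tag{8}$$

We count the steps. While $\gamma S_t\le\delta$, we have $S_{t+1}=(1+\gamma-\gamma S_t)S_t$. This stage lasts $\log(\omega^{-2})/\log(1+\gamma)+O(1)$ steps.

Afterwards $b_t\ge\delta$, so $\bar S_t$ decays geometrically. Within $O(1)$ steps, $S_t\ge1/(1+\delta)$. Within $O(1)$ further steps, $b_t$ equals $\gamma S_t$, and it keeps this form from then on. In this last stage $\bar S_{t+1}=(1-\gamma+\gamma\bar S_t)\bar S_t$, and the stage lasts $\log(\omega^{-2})/|\log(1-\gamma)|+O(1)$ steps.

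Hence $J=(\tau(\sqrt\gamma)+o(1))L$, and all three groups of layers fit within depth $T$.

For $1\le t\le J+1$, define $c_t\in\mathbb R^J$ by

$$c_{t,s}=\lambda_sS_t/S_s\quad(s\ge t),\qquad c_{t,s}=\lambda_s\bar S_t/\bar S_s\quad(s\le t).$$

We claim that

$$|c_t|^2\le3S_t\bar S_t,\qquad |c_{t+1}-c_t|^2\le(1+\delta)\gamma\lambda_t^2. \tag{9}$$

We have $\lambda_s^2/S_s^2\le(1+\gamma)(1/S_s-1/S_{s+1})$ and $\lambda_s^2/\bar S_s^2\le1/\bar S_{s+1}-1/\bar S_s$. Telescoping gives

$$\sum_{s\ge t}\frac{\lambda_s^2}{S_s^2}\le(1+\gamma)\frac{\bar S_t}{S_t},\qquad \sum_{s<t}\frac{\lambda_s^2}{\bar S_s^2}\le\frac{S_t}{\bar S_t}. \tag{10}$$

This proves the first bound in (9). For the second, write

$$\frac{|c_{t+1}-c_t|^2}{\lambda_t^2}=\lambda_t^2\sum_{s>t}\frac{\lambda_s^2}{S_s^2}+b_t\mu_t,\qquad \mu_t=\bar S_t\sum_{s\le t}\frac{\lambda_s^2}{\bar S_s^2}.$$

By (8), $\lambda_t^2/S_{t+1}\le\gamma/(1+\gamma)$. With (10), this bounds the first term by $\gamma\bar S_t$.

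We show by induction that $\mu_t\le1+\delta$. If $b_t\le\delta$, then (10) gives $\mu_t\le S_t+b_t\le1+\delta$. Otherwise $b_t\le(1+\delta)b_{t-1}$, and

$$\mu_t=(1-b_{t-1})\mu_{t-1}+b_t\le1+\delta.$$

The second term is therefore at most $(1+\delta)\gamma S_t$, which completes (9).

**Step 2: A Path for Linear Constraints.** Fix $i$, and write $x=x_i$ and $y=y_i$. Let $g_t$ be the $i$-th row of $A_t$, and set

$$p_t=x+S_t(y-x)+\Lambda\sum_sc_{t,s}g_s.$$

With high probability, the Gram matrix of $g_1,\dots,g_J$ is within $o(1)$ of the identity in operator norm. Also, with high probability, $|\langle g_t,x+S_t(y-x)\rangle|\le\eta$ for all $t$, because $Je^{-\sqrt L/(2R^2)}\to0$.

By (8) and (9), $|c_t|=O(\lambda_t)$ and $\eta=o(\lambda_t)$ for $t\le J$. Since $c_{t,t}=\lambda_t$, it follows that

$$\langle g_t,p_t\rangle\ge(1-\delta)\Lambda\lambda_t\qquad(t\le J). \tag{11}$$

On the same event, (9) and $|y-x|\lambda_t^2\le\delta\Lambda\lambda_t$ show that $p$ lies in the deterministic compact set $\mathcal P$ of paths satisfying

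$$|p_t|\le C,\quad |p_1-x|\le C\omega,\quad |p_{J+1}-y|\le C\omega,\quad |p_{t+1}-p_t|\le(1-2\delta)\bar\rho\Lambda\lambda_t.$$

**Step 3: Transfer to the Backbone.** We replace the constraints (11), one at a time, by

$$\langle g_t,\tilde H_t(p_t)\rangle\ge(1-\delta)\Lambda\lambda_t-2\eta. \tag{12}$$

At stage $t$, condition on all $g_s$ with $s\ne t$. Let $\mathcal Q\subseteq\mathcal P$ consist of the paths meeting the other $J-1$ current constraints. If $\mathcal Q$ is empty, there was no feasible path to lose.

Otherwise, note that $\tilde H_t$ does not decrease distances, and that it is bounded by a constant on $\mathcal P$. Concentration and Sudakov–Fernique give

$$\max_{\mathcal Q}\langle g_t,\tilde H_t(p_t)\rangle\ge\mathbb E\max_{\mathcal Q}\langle g_t,\tilde H_t(p_t)\rangle-\eta\ge\mathbb E\max_{\mathcal Q}\langle g_t,p_t\rangle-\eta\ge\max_{\mathcal Q}\langle g_t,p_t\rangle-2\eta,$$

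except with probability $2e^{-c\sqrt L}$. Summing over the $J$ stages, with high probability some path in $\mathcal P$ satisfies (12) for every $t$.

Let $p^i$ be the lexicographically first such path, or a fixed element of $\mathcal P$ if there is none. It depends only on the $i$-th rows of the middle factors. The off-diagonal entries in the top $n\times n$ block of $Z_t$ are therefore conditionally Gaussian, with variance $O(1/W)$. With high probability, they are all at most $\eta$ in absolute value. Hence

$$s_{\min}(Z_t)\ge(1-\delta)\Lambda\lambda_t-(n+2)\eta\ge(1-2\delta)\Lambda\lambda_t.$$

This gives (7) on the middle layers.

**Step 4: Entry and Exit.** Condition on the middle factors. On the entry layers, move each $x_i$ along the segment to the start of $p^i$, as fast as (7) allows. These segments have length $O(\omega)=o(1)$. By Assumption 1, the matrix $[\tilde H_t(p_t^i)]_i$ has least singular value at least $1/(2R)$ throughout.

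The current positions are independent of the current factor $A_t$. An $r\times n$ standard Gaussian matrix has $s_{\min}\ge c\sqrt r$ with probability at least $1/2$. For large $r$ this follows from Gordon's theorem and concentration. For the finitely many other $r\ge n$, it follows from almost sure full rank.

Thus each layer allows an advance of $c'\kappa$ with conditional probability at least $1/2$. Only $O(\omega/\kappa)=O(\sqrt L)$ such advances are needed, so $\lceil L^{2/3}\rceil$ layers suffice with high probability. The same argument on the exit layers moves the end of each $p^i$ to $y_i$. This proves Theorem 3(i). ∎

### D.3 Impossibility Below the Threshold

Choose a pair $(x,y)=(x_i,y_i)$ with $|x-y|\ge1/R$. Put $\hat\rho=K\rho$ and $F_t=\tilde H_t/K$. The map $F_t$ is $1$-Lipschitz, and $|F_t(x)|,|F_t(y)|\le R$. With $u_t=p_{t+1}-p_t$, inequality (6) reads

$$|u_t|\le\hat\rho\,|A_tF_t(p_t)|.$$

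Fix positive constants $\mu_\pm$ with $\mu_+^2>1+\hat\rho^2$ and $\mu_-^2<1-\hat\rho^2$. We treat two families of paths together.

| Family | Anchor $z$ | Weight $w_t$ | Constant $\theta$ |
|---|---|---|---|
| Forward | $p_1=x$ | $\mu_+^{-t}$ | $(\mu_+^2-1)^{-1/2}$ |
| Backward | $p_{T+1}=y$ | $\mu_-^{T-t}$ | $(1-\mu_-^2)^{-1/2}$ |

In both cases $\hat\rho\theta<1$.

**Step 1: A Weighted Estimate.** Put $\Delta=\kappa L^2$. Let $M$ be the maximum of $\sum_tw_t|A_tF_t(p_t)|$ over all anchored paths with $\sum_tw_t|u_t|\le\Delta$.

On these paths $w_t|p_t-z|\le\Delta$, and so $w_t|F_t(p_t)|\le R+\Delta$. Applying Lemma 1(ii) and then Lemma 1(i) for each $t$ gives

$$\mathbb EM\le\mathbb E\sup_p\sum_tw_t\langle g_t,p_t-z\rangle+\kappa T(R+\Delta),$$

where the $g_t$ are independent.

Expand $p_t-z$ in the increments $u_s$. The sum becomes $\sum_sw_s\langle G_s,u_s\rangle$. In the forward case $G_s=\sum_{t>s}(w_t/w_s)g_t$, and in the backward case $G_s=-\sum_{t\le s}(w_t/w_s)g_t$.

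Each $G_s$ is a centred isotropic Gaussian vector with $\mathbb E|G_s|^2\le\theta^2$. By concentration, $\mathbb E\max_s|G_s|\le\theta+o(1)$. Since $T=O(L)$, we obtain $\mathbb EM\le(\theta+o(1))\Delta$.

As a function of the standardized entries of the $A_t$, the variable $M$ has Lipschitz constant at most $\kappa\sqrt T(R+\Delta)=o(\Delta)$. So with high probability $\hat\rho M<\Delta$ for both families. On this event, no admissible anchored path has $\sum_tw_t|u_t|=\Delta$.

**Step 2: A Continuity Argument.** With high probability, we also have $\hat\rho\|A_t\|<1$ for every $t$. Then (5) determines $p_t$ from $p_{t+1}$ by the contraction mapping theorem, and the solution is continuous in $B_t$. It always determines $p_{t+1}$ continuously from $p_t$ and $B_t$.

Given an admissible $B$, the factors $sB$ with $0\le s\le1$ therefore give a continuous family of admissible paths with either anchor. At $s=0$ the path is constant, and the weighted length never equals $\Delta$. Hence the weighted length is less than $\Delta$ at $s=1$.

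A steering path has both anchors, so

$$|u_t|\le\kappa L^2\min\big\{\mu_+^t,\ \mu_-^{-(T-t)}\big\}\le\kappa L^2\exp\Big(\frac{T}{1/\log\mu_++1/|\log\mu_-|}\Big).$$

As $\mu_\pm^2\to1\pm\hat\rho^2$, the denominator tends to $2\tau(\hat\rho)$. We may therefore choose $\mu_\pm$ so that the exponent is at most $(1-\varepsilon/2)L/2$. Since $\kappa=e^{-L/2}$, this gives

$$|x-y|\le\sum_t|u_t|\le TL^2e^{-\varepsilon L/4}\to0.$$

This contradicts $|x-y|\ge1/R$ and proves Theorem 3(ii). ∎

### D.4 Proof of Corollary 1

Let $k=\lfloor cW\rfloor$ for a small absolute constant $c$. A random choice gives unit vectors $v_S$, indexed by $S\subseteq\{1,\dots,k\}$, with pairwise inner products at most $1/2$. Put $\delta=1/(2RK)$ and define $y_S$ by $f_0(y_S)=f_0(x_1)+\delta v_S$.

The distortion bound gives $|y_S-x_1|\ge\delta/K$ and $|H_t(y_S)-H_t(x_1)|\le1/(2R)$. Each pair $(x_1,y_S)$ therefore satisfies Assumption 1 with constant $2RK^2$.

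Take the label $j$ uniform on $\{1,\dots,k\}$, with loss

$$\ell(z,j)=\min\Big\{1,\max_{S\ni j}\big(\langle v_S,z-f_0(x_1)\rangle-\delta/2\big)_+\Big\}.$$

Then $\ell(f_0(y_S),j)=\frac\delta2\mathbf 1_{j\in S}$. Let $d_j$ be $1/k$ minus the empirical frequency of $j$, and put $S=\{j:d_j>0\}$.

The set $S$ is independent of the frozen factors. By Theorem 3(i), given the sample, we can steer $x_1$ to $y_S$ with probability at least $1/2$. Consequently,

$$\mathbb E\,\mathbf G\ge\frac\delta4\sum_j\mathbb E(d_j)_+\ge\frac\delta{16}\sqrt{\frac kN}.$$

Since $k$ is proportional to $W$, this is the claimed bound. ∎

### D.5 Proof of Proposition 1

With the $B_t$ fixed, the output at $x$ is a Lipschitz function of $(A_th_t)_{t\le T}\in\mathbb R^{rT}$. The image of such a function is null in $\mathbb R^W$ when $rT<W$.

For the identity backbone, the output minus $x$ lies in the span of the columns of the $B_t$. This span is a uniformly random subspace of dimension $rT$. Its expected squared distance from $y-x$ is $(1-rT/W)|y-x|^2$. ∎
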